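# Adaptive Online Learning with Movement Costs Reduces to Ordinary Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive regret bounds for online convex optimization with movement costs have so far been proved one at a time, each by designing a suitably stable algorithm. We show that they follow from a single black-box reduction. Given any deterministic algorithm for online linear optimization, we run two copies of it. The resulting regret, including movement costs, obeys twice the original bound with $\sum_t\|g_t\|_*^2$ replaced by a constant multiple of $\sum_t(\|g_t\|_*^2+\lambda_t\|g_t\|_*)$, up to terms for the interval boundary and the comparator's own movement. Here $g_t$ is the gradient and $\lambda_t$ is the movement coefficient of round $t$. The reduction assumes no stability and works in every norm, on every interval, and against every comparator sequence. For a fixed bound on the coefficients, a converse shows that the rates it produces are optimal.

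For finite action sets, we give a rounding scheme under which these bounds hold for the realized actions and switches, with high probability on all intervals at once. As applications, we answer a question of Jacobsen, Esposito, Qiu and Zhang on sleeping experts with movement costs, sharpen their worst-case strongly adaptive bound, and reduce arbitrary feedback delays to two copies of an undelayed algorithm.

## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $w_t$ from a convex set and pays $f_t(w_t)$ for a convex loss chosen by the environment. The basic $\sqrt T$ regret bound has been refined in many directions. There are algorithms that compete with moving comparators (Zinkevich, 2003), that compete on every time interval (Daniely et al., 2015; Cutkosky, 2020), and that adapt to the size of the comparator and of the gradients (Cutkosky and Orabona, 2018).

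These results do not apply as stated when the learner also pays $\lambda_t\|w_t-w_{t-1}\|$ for changing its decision, because a regret bound places no limit on movement. For instance, an algorithm can jump between two distant points for as long as the gradients vanish and still have optimal regret. Each form of adaptivity has therefore been rebuilt for movement costs, by opening up an algorithm and controlling the stability of its parts. The standard generic alternative is to hold each decision for a block of rounds, which turns $\sqrt T$ into $T^{2/3}$ (Arora et al., 2012). This leads to our question:

> *Can an **arbitrary** online learning algorithm be made to handle movement costs, at the optimal rate and **with its adaptivity intact**, without looking inside it?*

**Contributions.** We show that it can. Our reduction lets two copies of the given algorithm take turns, and adds to each loss a linear term that charges for the distance between them. Combined with a blocking rule, it converts a bound in terms of $\sum_{t\in I}\|g_t\|_*^2$ into a bound with movement costs in terms of

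$$V_I=\sum_{t\in I}\bigl(\|g_t\|_*^2+\lambda_t\|g_t\|_*\bigr).$$

The dependence on the interval $I$ and on the comparator is preserved (Theorem 4.1). A reverse reduction shows that, for a fixed bound on the coefficients, the problems with and without movement costs have the same achievable worst-case bounds after rescaling time, up to constants and an additive term (Theorem 4.3).

With finitely many actions, the learner must also sample from its distributions. Existing lazy samplers preserve the expected cost of each interval. The run that actually occurs can nevertheless stay on a poor action for a long time, which is the behavior that strong adaptivity is meant to exclude. We give a sampler whose excess cost satisfies a Bernstein-type inequality on all intervals simultaneously (Theorem 3.2). It extends the reduction to switching costs (Theorem 4.2). In particular, with $N$ experts and probability $1-\delta$, the realized regret plus switching cost on every interval has leading term $O(\sqrt{V_I\log(NT/\delta)})$. To our knowledge this is the first strongly adaptive bound with switching costs that holds along the realized path.

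The main theorem of Jacobsen et al. (2026) follows, up to logarithms, by applying the reduction to the algorithm of Cutkosky (2020). Another base algorithm improves their worst-case bound. We also prove the first-order bound for sleeping experts that they leave open, and we do so for arbitrary activation patterns (Theorem 5.2).

**Related work.** The closest work is that of Jacobsen et al. (2026), who obtain strongly adaptive dynamic regret with time-varying movement costs from a purpose-built sleeping-experts algorithm. We use their blocking rule, which refines that of Qiu et al. (2026). Other dedicated constructions give strongly adaptive bounds (Daniely and Mansour, 2019; Z. Zhang et al., 2022a), dynamic bounds (L. Zhang et al., 2021; Zhao et al., 2023), and comparator-adaptive bounds (Z. Zhang et al., 2022b; Qiu et al., 2026).

Our basic step is elementary, and its two halves are known. Linearizing a loss with memory produces delayed gradients, which Mhaisen and Iosifidis (2024) and Abdullah et al. (2026) use to design optimistic algorithms. A fixed delay can be removed by alternating copies (Weinberger and Ordentlich, 2002). We have not seen it observed that the composition removes the need for stability altogether. Reductions in the other direction, from delays to movement, require a base algorithm whose movement is already controlled (Joulani et al., 2016; Qiu et al., 2026; Ryabchenko et al., 2026).

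Standard lazy sampling keeps the marginal law of each action equal to the prescribed distribution (Blum and Burch, 2000; Geulen et al., 2010; Mhaisen and Iosifidis, 2026). Remark 3.3 shows that no such sampler satisfies Theorem 3.2. Altschuler and Talwar (2018) prove a high-probability bound of $O(\sqrt{\lambda T\log N\log(1/\delta)})$ for the single interval $[1,T]$, using an algorithm tuned to $\delta$. Our sampler draws on defensive forecasting (Vovk et al., 2005), on the link between regret bounds and tail bounds (Rakhlin and Sridharan, 2017), and on the Prod update (Cesa-Bianchi et al., 2007).

**Notations.** Intervals $[a,b]$ consist of integers, and $[n]=[1,n]$. We write $\|\cdot\|$ for an arbitrary norm on a finite-dimensional space and $\|\cdot\|_*$ for its dual. The probability simplex on $[N]$ is $\Delta_N$, with vertices $e_i$. The symbol $C$ denotes universal constants that may change from line to line, and $\widetilde O$ hides logarithms.

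## 2 Problem Setting

Let $\mathcal W$ be a nonempty convex set with diameter $D\le\infty$, and let $T\ge2$. On round $t\in[T]$ the learner is told a coefficient $\lambda_t\in[0,\lambda]$ and plays $w_t\in\mathcal W$. It then receives a subgradient $g_t\in\partial f_t(w_t)$ of a convex loss, with $\|g_t\|_*\le G$. We set $\lambda_1=\lambda_{T+1}=0$. For an interval $I=[a,b]$ and comparators $u=(u_a,\dots,u_b)$ in $\mathcal W$, define

$$R_I(u)=\sum_{t=a}^b\bigl(f_t(w_t)-f_t(u_t)\bigr)+\sum_{t=a+1}^b\lambda_t\|w_t-w_{t-1}\|.$$

We also write $P_I=\sum_{t=a+1}^b\|u_t-u_{t-1}\|$ and $\lambda_I=\max_{t\in I}\lambda_t$.

A *base algorithm* is a deterministic rule that maps past gradients $h_1,\dots,h_{k-1}$ to a decision $x_k\in\mathcal W$. It need not be continuous, and we never inspect or rewind it.

**Definition 2.1.** A *regret bound* is a function $\Phi(u,V)\in[0,\infty]$ of a finite sequence $u$ in $\mathcal W$ and a number $V\ge0$. It must be nondecreasing in $V$, and it must not increase when $u$ is replaced by a nonempty subsequence. A base algorithm *satisfies $\Phi$ on intervals at scale $L$* if

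$$\sum_{k\in J}\langle h_k,x_k-u_k\rangle\le\Phi\Bigl((u_k)_{k\in J},\ \sum_{k\in J}\|h_k\|_*^2\Bigr)$$

for all intervals $J\subseteq[T]$, all comparators, and all gradient sequences with $\|h_k\|_*\le L$. It satisfies $\Phi$ *on prefixes* if this holds for the intervals that start at $1$.

Thus $\Phi$ may be any nondecreasing function of the comparator's length, path length, largest norm, number of switches, or number of distinct values. A static bound is the case where $\Phi=\infty$ on nonconstant sequences.

## 3 Movement Costs from Two Copies

We begin with a more general problem, in which round $t$ charges $c_t(w_t-w_{t-1})$ for an arbitrary finite convex function $c_t$. The decision $w_t$ enters two such charges, and the second is determined only after $w_{t+1}$ is chosen. We therefore let a different copy choose $w_{t+1}$.

> **Algorithm 1 (Alternation).** Take two copies $\mathcal A_0,\mathcal A_1$ of an online algorithm and set $v_1=0$. On round $t$:
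>
> 1. Play the current decision $w_t$ of $\mathcal A_{t\bmod 2}$.
> 2. If $t\ge2$, choose $v_t\in\partial c_t(w_t-w_{t-1})$ and give the other copy the loss $\hat f_{t-1}=f_{t-1}+\langle v_{t-1}-v_t,\cdot\rangle$.
>
> At the end, set $v_{T+1}=0$ and give $\hat f_T$ to the copy that played round $T$.

Each copy receives the loss for its last decision before it is asked for another. From its own point of view, it plays an ordinary game with no movement costs.

**Lemma 3.1.** *For every interval $[a,b]$ and all $u_a,\dots,u_b\in\mathcal W$, Algorithm 1 satisfies*

$$\begin{aligned}&\sum_{t=a}^b\bigl(f_t(w_t)-f_t(u_t)\bigr)+\sum_{t=a+1}^b\bigl(c_t(w_t-w_{t-1})-c_t(u_t-u_{t-1})\bigr)\\&\qquad\le\sum_{t=a}^b\bigl(\hat f_t(w_t)-\hat f_t(u_t)\bigr)-\langle v_a,w_a-u_a\rangle+\langle v_{b+1},w_b-u_b\rangle .\end{aligned}$$

The proof is in Appendix A. Splitting the last sum by parity gives the ordinary regrets of the two copies, each over an interval of its own rounds. Informally, the copies stay close because each is charged for its distance from the other, while a common fixed comparator would avoid the charge.

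### 3.1 Rounding on Every Interval

Let $\rho$ be a metric on $[N]$ with diameter at most $1$. Let $\mathsf d(p,q)$ be the optimal transport distance on $\Delta_N$, so that $\mathsf d(p,q)\le\frac12\|p-q\|_1$.

Fix in advance distributions $p_t\in\Delta_N$, losses $\ell_t\in\mathbb R^N$ and coefficients $\lambda_t$, and suppose that

$$\max_i\ell_t(i)-\min_i\ell_t(i)+\lambda_t\le L\qquad\text{for all }t.$$

A sampler sees $p_t$ and $\lambda_t$, draws an action $i_t$, and then sees $\ell_t$. Its excess cost over the fractional sequence on round $t$ is

$$\xi_t=\ell_t(i_t)-\langle\ell_t,p_t\rangle+\lambda_t\bigl(\rho(i_{t-1},i_t)-\mathsf d(p_{t-1},p_t)\bigr),$$

where the last term is absent for $t=1$.

Imagine a gambler who watches the realized path and stakes an amount $z_t$ on $\xi_t$ being positive. Our sampler makes the *stake-weighted* law of $i_t$ equal to $p_t$. The extra movement this requires is bounded by the movement of the stake. Hence a gambler who pays movement costs cannot profit in expectation.

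> **Algorithm 2 (Stake-weighted rounding).** Let $K=\lceil\log_2(2T)\rceil$. For $j\in[K]$ set $\theta_j=2^{-j-1}/L$, and define the random variables
>
> $$X_{1,j}=1,\qquad X_{t+1,j}=\phi_{t,j}X_{t,j}+1,\qquad\phi_{t,j}=1+\theta_j\xi_t-2\theta_j^2\lambda_{t+1}|\xi_t|.$$
>
> Let $z_t=\sum_j\theta_jX_{t,j}$. Draw $i_1\sim p_1$. On round $t\ge2$:
>
> 1. Compute $q_t(i)=\mathbb E[z_t\mathbf 1\{i_{t-1}=i\}]/\mathbb E[z_t]$.
> 2. Find an optimal coupling $\gamma_t$ of $q_t$ and $p_t$.
> 3. Draw $i_t$ from $\Gamma_t(i_{t-1},\cdot)$, where $\Gamma_t(i,i')=\gamma_t(i,i')/q_t(i)$.

The expectations are over the sampler's own randomness. A forward recursion computes them exactly in $O(N^2\log T)$ arithmetic operations per round (Appendix A).

**Theorem 3.2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, every interval $I\subseteq[T]$ satisfies*

$$\sum_{t\in I}\xi_t\le6\sqrt{\Lambda\sum_{t\in I}\bigl(\xi_t^2+\lambda_{t+1}|\xi_t|\bigr)}+4L\Lambda,\qquad\Lambda=\log\frac{3KT^2}{\delta}.$$

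The proof is in Appendix A. The algorithm does not depend on $\delta$.

**Remark 3.3.** No sampler with $i_t\sim p_t$ has this property. Take two actions at distance $1$, with $p_t=(\frac12,\frac12)$, $\ell_t=(0,1)$, unit coefficients and $\delta=1/T$. On the event in the theorem, each consecutive stay on the second action lasts at most $h=O(\log T)$ rounds. If that action is played $n$ times in total, there are at least $n/h-1$ switches. The bound for $I=[T]$ then gives

$$n-T/2+n/h-1\le C\sqrt{T\log T},$$

so $n\le T/2-\Omega(T/\log T)$ for large $T$. This is incompatible with $\mathbb E[n]=T/2$.

## 4 Main Result

With $c_t=\lambda_t\|\cdot\|$, Algorithm 1 perturbs the gradients by vectors of size up to $2\lambda$, so its regret is linear in $\lambda$. To get the square-root dependence, we run it on the epochs of Jacobsen et al. (2026).

> **Algorithm 3 (Black-box reduction).**
>
> 1. Divide time into epochs $E_1,E_2,\dots$. An epoch that starts on round $s_\tau$ ends on the first round $t$ with $\sum_{r=s_\tau}^t\|g_r\|_*\ge\lambda_{t+1}$.
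> 2. Run Algorithm 1 on the base algorithm, with one round per epoch. Epoch $\tau$ has the linear loss with gradient $\tilde g_\tau=\sum_{t\in E_\tau}g_t$ and the movement cost $\tilde\lambda_\tau\|\cdot\|$, where $\tilde\lambda_\tau=\lambda_{s_\tau}$.
> 3. Play the resulting decision $\tilde w_\tau$ on all rounds of $E_\tau$.

The reduction has no parameters of its own. It makes one base update and computes one subgradient of the norm per epoch.

**Theorem 4.1.** *Suppose the base algorithm satisfies $\Phi$ on intervals at scale $G+3\lambda$. Then for every interval $I$ and every comparator sequence $u$, Algorithm 3 guarantees*

$$R_I(u)\le2\,\Phi\bigl(u,\ 18V_I+3\lambda_I^2\bigr)+(G+2\lambda_I)P_I+(G+3\lambda_I)D.\tag{1}$$

*If the base algorithm satisfies $\Phi$ on prefixes at this scale, then for every $I=[1,b]$, even when $D=\infty$,*

$$R_I(u)\le2\,\Phi(u,\ 18V_I)+(G+2\lambda_I)P_I.\tag{2}$$

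For $N$ actions, take $\mathcal W=\Delta_N$ with the $\ell_1$ norm, so that $g_t=\ell_t$ and $D=2$. Applying Algorithm 2 once per epoch gives a learner that plays single actions.

**Theorem 4.2.** *Suppose a base algorithm on $\Delta_N$ satisfies $\Phi$ on intervals at scale $G+3\lambda$. Let the losses and coefficients be fixed in advance, with $\|\ell_t\|_\infty\le G$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds for all $I=[a,b]$ and all $u$. The realized regret*

$$\sum_{t=a}^b\bigl(\ell_t(i_t)-\langle\ell_t,u_t\rangle\bigr)+\sum_{t=a+1}^b\lambda_t\mathbf 1\{i_t\ne i_{t-1}\}$$

*exceeds the right side of (1) by at most*

$$C\Bigl(\sqrt{V_I\log(T/\delta)}+(G+\lambda)\log(T/\delta)\Bigr).$$

We next treat worst-case bounds, which may rely on curvature, and prove a converse. Assume that $D<\infty$ and that each loss is revealed in full. Fix a class $\mathcal F$ of convex functions that is closed under convex combinations and under adding linear functions. Examples are the linear, the convex, and the $\mu$-strongly convex functions.

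Let $\Psi(n,P)\in[0,\infty]$ be nondecreasing in both arguments, with the convention $\Psi(0,P)=0$. Call $\Psi$ *achievable for $(G,\lambda,T)$* if some deterministic algorithm guarantees $R_I(u)\le\Psi(|I|,P_I)$ for all $I\subseteq[T]$, all $u$, all $G$-Lipschitz losses in $\mathcal F$, and all coefficients in $[0,\lambda]$.

**Theorem 4.3.** *Let $B=\lfloor\lambda/G\rfloor+1$.*

1. *If $\Psi$ is achievable for $(3G,0,T)$, then $2B\,\Psi(\lfloor n/B\rfloor,P)+\lambda(6D+2P)$ is achievable for $(G,\lambda,BT)$, using two copies of the algorithm.*
2. *If $\Psi$ is achievable for $(G,\lambda,BT)$, then $\Psi(Bn,P)/B$ is achievable for $(G,0,T)$.*

For linear or general convex losses, replacing $G$ by $3G$ only rescales the game. The two directions then match up to a factor of $6$ and the additive term. In this sense, a movement cost of $\lambda$ is equivalent to merging $B$ rounds into one, whatever the domain and the norm. The proofs for this section are in Appendix B.

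## 5 Applications

### 5.1 Transferring Known Guarantees

The first three examples use the Euclidean norm.

**Strongly adaptive dynamic regret.** The algorithm of Cutkosky (2020) satisfies $\widetilde O\bigl(\sqrt{(D^2+DP)V}+L(D+P)\bigr)$ on intervals at scale $L$, where $P$ is the path length. Theorem 4.1 gives

$$R_I(u)=\widetilde O\Bigl(\sqrt{(D^2+DP_I)V_I}+(G+\lambda)(D+P_I)\Bigr).$$

Up to logarithms, this is the main theorem of Jacobsen et al. (2026).

**A sharper worst-case bound.** Without movement costs, L. Zhang et al. (2020) achieve $\Psi(n,P)=O\bigl(G\sqrt{n(D^2\log T+DP)}\bigr)$ for convex losses. Theorem 4.3 gives

$$R_I(u)=O\Bigl(\sqrt{G(G+\lambda)\,|I|\,(D^2\log T+DP_I)}+\lambda(D+P_I)\Bigr).$$

In the worst-case bound of Jacobsen et al. (2026), the logarithm also multiplies $DP_I$, and the additive term carries a squared logarithm.

**Strongly convex losses.** The algorithm of Hazan and Seshadhri (2009), with gradient descent as its experts, has static regret $O(G^2\mu^{-1}\log T)$ on every interval. Theorem 4.3 turns this into $O(G(G+\lambda)\mu^{-1}\log T+\lambda D)$ with movement costs. This setting is studied directly in arXiv:2612.24094.

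**Policy classes.** Lemma 3.1 also covers comparators that move on every round. Suppose a context $o_t$ is shown before each decision. Suppose also that, over $n$ rounds with gradients of dual norm at most $L=G+2\lambda$, a base algorithm has linear regret at most $L\,r(n)$ against every policy $\pi$ in some class, where $r$ is nondecreasing. Apply Lemma 3.1 on $[1,T]$ to the linearized losses, with $u_t=\pi(o_t)$. When both sides pay for movement, the learner's total cost exceeds that of every policy by at most $2(G+2\lambda)\,r(\lceil T/2\rceil)$.

**Experts with switching costs.** Apply the second-order sleeping-experts bound of Gaillard et al. (2014), with one expert for each pair of an action and a starting round. This gives a base algorithm that satisfies $C\bigl(\sqrt{V\log(NT)}+L\log(NT)\bigr)$ on intervals at scale $L$, against each fixed action. Theorem 4.2 then yields the following.

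**Corollary 5.1.** *There is an algorithm for $N$ experts with the following property. For losses and coefficients fixed in advance and every $\delta\in(0,1)$, with probability at least $1-\delta$, all intervals $I=[a,b]$ and all experts $i$ satisfy*

$$\sum_{t=a}^b\bigl(\ell_t(i_t)-\ell_t(i)\bigr)+\sum_{t=a+1}^b\lambda_t\mathbf 1\{i_t\ne i_{t-1}\}\le C\Bigl(\sqrt{V_I\log\tfrac{NT}{\delta}}+(G+\lambda)\log\tfrac{NT}{\delta}\Bigr).$$

For constant coefficients and $\delta=1/T$, the leading term has the same order as the bound that Daniely and Mansour (2019) prove in expectation.

### 5.2 Sleeping Experts with Movement Costs

On round $t$ the learner sees $\lambda_t$ and a nonzero activation vector $\alpha_t\in\{0,1\}^N$. It plays a distribution $p_t$ on the active experts, and then sees $\ell_t$, with $\|\ell_t\|_\infty\le G$. Let $S_i=\{t:\alpha_{t,i}=1\}$ and $r_{t,i}=\langle\ell_t,p_t-e_i\rangle$. Define

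$$R_i=\sum_{t\in S_i}\bigl(r_{t,i}+\lambda_t\|p_t-p_{t-1}\|_1\bigr),\qquad V_i=\sum_{t\in S_i}\bigl(r_{t,i}^2+\lambda_t|r_{t,i}|\bigr).$$

When each $S_i$ is an interval, Jacobsen et al. (2026) bound $R_i$ in terms of $\sum_{t\in S_i}(r_{t,i}^2+\lambda_t^2)$. They ask whether this sum can be replaced by $V_i$. We show that it can, and we allow arbitrary sets $S_i$. Let

$$A_i=\sum_{t=2}^T\lambda_t|\alpha_{t,i}-\alpha_{t-1,i}|$$

be the cost of expert $i$'s own changes of activity.

**Theorem 5.2.** *For every prior $\pi\in\Delta_N$ with full support, there is a deterministic algorithm such that, for all $u\in\Delta_N$,*

$$\sum_iu_iR_i\le\sum_iu_i\Bigl(5A_i+C\sqrt{V_i\Lambda_i}+C(G+\lambda)\Lambda_i\Bigr),\qquad\Lambda_i=\log\Bigl(2+\frac{u_iT}{\pi_i}\Bigr).$$

If $S_i$ is an interval, then $A_i\le2\lambda$ and the first term is absorbed by the last. In general a term of order $A_i$ is necessary. If two experts are active on alternate rounds, the coefficients are constant and all losses vanish, then every algorithm has $R_i\ge A_i-\lambda$. The proof is in Appendix C.

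### 5.3 Delayed Feedback

Suppose that there are no movement costs, but $g_t$ arrives only at the end of round $t+d_t\le T$. Let $m_t=|\{s<t:s+d_s\ge t\}|$, $\sigma=\max_tm_t$ and $d_{\mathrm{tot}}=\sum_td_t$. Composing Theorem 4.1 with the reduction from delays to movement costs of Qiu et al. (2026) gives the following.

**Corollary 5.3.** *Two copies of any base algorithm that satisfies $\Phi$ on prefixes at scale $G(4\sigma+1)$ suffice to guarantee*

$$\sum_{t=1}^T\bigl(f_t(w_t)-f_t(u_t)\bigr)\le2\,\Phi\bigl(u,\ 18G^2(T+4d_{\mathrm{tot}})\bigr)+G(4\sigma+1)P_{[1,T]}.$$

By comparison, the reduction of Joulani et al. (2013), which also assumes no stability, runs $\sigma+1$ copies and turns $\sqrt T$ into $\sqrt{(\sigma+1)T}$. The proof is in Appendix C. The interval versions of the delay and memory reductions in Jacobsen et al. (2026, Section 5) can be composed with Theorem 4.1 in the same way.

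## 6 Discussion

For the guarantees considered here, stability does not have to be designed into an algorithm. An improvement to an ordinary regret bound of the form in Definition 2.1 carries over to movement costs, delays and realized switching costs.

The reduction has limits. It adds linear terms to the losses, so it preserves strong convexity but not exp-concavity, and it does not apply to bandit feedback. It inherits any need of the base algorithm for a global gradient bound. The rounding scheme assumes an oblivious environment and takes time polynomial in the number of actions. It would be useful to have an efficient version for combinatorial action sets.

## A Proofs for Section 3 (Movement Costs from Two Copies)

### A.1 Proof of Lemma 3.1

Let $y_t=w_t-u_t$. The subgradient inequality gives

$$c_t(w_t-w_{t-1})-c_t(u_t-u_{t-1})\le\langle v_t,y_t-y_{t-1}\rangle .$$

Summation by parts gives

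$$\sum_{t=a+1}^b\langle v_t,y_t-y_{t-1}\rangle=\sum_{t=a}^b\langle v_t-v_{t+1},y_t\rangle-\langle v_a,y_a\rangle+\langle v_{b+1},y_b\rangle .$$

Add $\sum_{t=a}^b(f_t(w_t)-f_t(u_t))$ and use the definition of $\hat f_t$. ∎

### A.2 Proof of Theorem 3.2

We have $|\xi_t|\le L$, $\lambda_{t+1}\le L$ and $\theta_jL\le\frac14$. Hence

$$|\phi_{t,j}-1|\le\tfrac32\theta_j|\xi_t|\le\tfrac38.\tag{3}$$

In particular $X_{t,j}\ge1$, and $z_t$ is a positive function of $i_1,\dots,i_{t-1}$. So $q_t(i)>0$ whenever $\Pr(i_{t-1}=i)>0$, and the algorithm is well defined.

**Step 1: the gambler's expected gain is at most its movement cost.** Given the past, $i_t$ is drawn from $\Gamma_t(i_{t-1},\cdot)$. For $t\ge2$ this implies

$$\mathbb E\bigl[z_t\mathbf 1\{i_{t-1}=i,\ i_t=i'\}\bigr]=\mathbb E[z_t]\,\gamma_t(i,i').\tag{4}$$

Summing over $i$ gives

$$\mathbb E\bigl[z_t(e_{i_t}-p_t)\bigr]=0.\tag{5}$$

Identity (5) also holds for $t=1$, because $z_1$ is constant. Thus $\mathbb E[z_1\xi_1]=0$.

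For $t\ge2$, identities (4) and (5) and the triangle inequality for $\mathsf d$ give

$$\mathbb E[z_t\xi_t]=\lambda_t\,\mathbb E[z_t]\bigl(\mathsf d(q_t,p_t)-\mathsf d(p_{t-1},p_t)\bigr)\le\tfrac12\lambda_t\,\mathbb E[z_t]\,\|q_t-p_{t-1}\|_1 .$$

By the definition of $q_t$ and by (5) for round $t-1$,

$$\mathbb E[z_t]\,(q_t-p_{t-1})=\mathbb E\bigl[(z_t-z_{t-1})(e_{i_{t-1}}-p_{t-1})\bigr].$$

This vector has $\ell_1$ norm at most $2\,\mathbb E|z_t-z_{t-1}|$. Setting $z_0=z_1$, we conclude that for all $t$,

$$\mathbb E[z_t\xi_t]\le\lambda_t\,\mathbb E|z_t-z_{t-1}|.\tag{6}$$

**Step 2: the expected capital grows at most linearly.** By (3),

$$\phi_{t,j}+\lambda_{t+1}\theta_j|\phi_{t,j}-1|\le1+\theta_j\xi_t .$$

Since $|X_{t+1,j}-X_{t,j}|\le X_{t,j}|\phi_{t,j}-1|+1$ and $\lambda_{t+1}\theta_j\le\frac14$, it follows that

$$X_{t+1,j}+\lambda_{t+1}\theta_j|X_{t+1,j}-X_{t,j}|\le X_{t,j}(1+\theta_j\xi_t)+\tfrac54 .$$

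Define $U_t=\mathbb E\bigl[\sum_jX_{t,j}+\lambda_t|z_t-z_{t-1}|\bigr]$. Summing over $j$ and applying (6) gives $U_{t+1}\le U_t+\frac54K$. As $U_1=K$, we get $U_{b+1}\le3KT$ for every $b\le T$. Therefore

$$\mathbb E\sum_{b=1}^T\sum_{j=1}^KX_{b+1,j}\le3KT^2 .$$

By Markov's inequality, with probability at least $1-\delta$ we have $\log X_{b+1,j}\le\Lambda$ for all $b$ and $j$.

**Step 3: small capital implies small excess cost.** Work on this event and fix $I=[a,b]$. Let $Q=\sum_{t\in I}(\xi_t^2+\lambda_{t+1}|\xi_t|)$. We may assume $Q>0$, since otherwise the claim is trivial.

The recursion and $X_{a,j}\ge1$ give $X_{b+1,j}\ge\prod_{t\in I}\phi_{t,j}$. Using (3) and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain

$$\sum_{t\in I}\xi_t\le\frac{\Lambda}{\theta_j}+3\theta_jQ\qquad\text{for all }j.$$

Let $\theta^*=\sqrt{\Lambda/(3Q)}$. Since $Q\le2L^2T$ and $\Lambda\ge1$, we have $\theta^*\ge1/(L\sqrt{6T})\ge\theta_K$. Choose the largest $\theta_j\le\theta^*$. Either $\theta_j>\theta^*/2$ or $\theta_j=1/(4L)$. In both cases the right side is at most $3\sqrt{3Q\Lambda}+4L\Lambda$, and $3\sqrt3<6$. ∎

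**Computation.** Let $\nu_t(i)=\Pr(i_t=i)$ and $\chi_{t,j}(i)=\mathbb E[X_{t,j}\mathbf 1\{i_{t-1}=i\}]$, so that $q_t$ is proportional to $\sum_j\theta_j\chi_{t,j}$. Initially $\nu_1=p_1$ and $\chi_{2,j}(i)=p_1(i)(\phi_{1,j}(i)+1)$. For $t\ge2$, the factor $\phi_{t,j}$ depends on the path only through $(i_{t-1},i_t)$. Hence $\nu_t=\nu_{t-1}\Gamma_t$ and

$$\chi_{t+1,j}(i')=\nu_t(i')+\sum_i\chi_{t,j}(i)\,\Gamma_t(i,i')\,\phi_{t,j}(i,i').$$

All of these quantities are available before $i_{t+1}$ is drawn.

## B Proofs for Section 4 (Main Result)

Let $E_1,\dots,E_n$ be the epochs of Algorithm 3. Put $H_\tau=\sum_{t\in E_\tau}\|g_t\|_*$ and $\tilde\lambda_{n+1}=0$. The following estimates adapt those of Jacobsen et al. (2026).

**Lemma B.1.** *Every epoch satisfies $\tilde\lambda_{\tau+1}\le H_\tau$, and $\sum_{r=s_\tau}^t\|g_r\|_*\le\lambda_t+G$ for all $t\in E_\tau$. If the epochs $\tau_0,\dots,\tau_1$ are contained in $I$, then*

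$$\sum_{\tau=\tau_0}^{\tau_1}(2H_\tau+\tilde\lambda_\tau)^2\le18V_I+3\tilde\lambda_{\tau_0}^2 .$$

*Proof.* The first claim is the rule that ends an epoch. For $t\in E_\tau$, the sum $\sum_{r=s_\tau}^{t-1}\|g_r\|_*$ is at most $\lambda_t$, because either it is empty or the epoch did not end on round $t-1$. This proves the second claim. Expanding the square, it also gives

$$H_\tau^2\le\sum_{t\in E_\tau}\bigl(\|g_t\|_*^2+2\lambda_t\|g_t\|_*\bigr)\le2V_{E_\tau}.$$

Finally, $(2H_\tau+\tilde\lambda_\tau)^2\le6H_\tau^2+3\tilde\lambda_\tau^2$, and $\tilde\lambda_\tau\le H_{\tau-1}$ for $\tau>\tau_0$. The sum is therefore at most $9\sum_{\tau=\tau_0}^{\tau_1}H_\tau^2+3\tilde\lambda_{\tau_0}^2$. ∎

### B.1 Proof of Theorem 4.1

Fix $I=[a,b]$. Ending the game after round $b$, with $\lambda_{b+1}=0$, changes none of $w_1,\dots,w_b$. We analyze this shortened game, whose last epoch $E_n$ ends at $b$. By convexity we may replace $f_t(w_t)-f_t(u_t)$ with $\langle g_t,w_t-u_t\rangle$.

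**The gradients given to the copies.** These are $h_\tau=\tilde g_\tau+v_\tau-v_{\tau+1}$, where $\|v_\tau\|_*\le\tilde\lambda_\tau$. Lemma B.1 gives

$$\|h_\tau\|_*\le\min\{G+3\lambda,\ 2H_\tau+\tilde\lambda_\tau\}.\tag{7}$$

The base algorithm is deterministic and its guarantee covers all gradient sequences at this scale. It therefore applies to both copies, even though $h_\tau$ depends on their decisions.

**The initial partial epoch.** The rounds of $I$ whose epoch began before $a$ all lie in one epoch. By Lemma B.1, they contribute at most $(G+\lambda_I)D$. If they make up all of $I$, we are done.

Otherwise let $\tau_0$ be the first epoch that starts in $I$. The move into it costs at most $\lambda_ID$. Both of these contributions are absent when $a=1$.

**The remaining epochs.** For $\tau_0\le\tau\le n$, put $\tilde u_\tau=u_{s_\tau}$. Since $H_\tau\le G+\lambda_I$,

$$\sum_{t\in E_\tau}\langle g_t,w_t-u_t\rangle\le\langle\tilde g_\tau,\tilde w_\tau-\tilde u_\tau\rangle+(G+\lambda_I)P_{E_\tau}.$$

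The last terms sum to at most $(G+\lambda_I)P_I$.

Now apply Lemma 3.1 to the epochs $\tau_0,\dots,n$. We have $v_{n+1}=0$, and the movement cost of $\tilde u$ is at most $\lambda_IP_I$. Hence

$$\begin{aligned}&\sum_{\tau=\tau_0}^n\langle\tilde g_\tau,\tilde w_\tau-\tilde u_\tau\rangle+\sum_{\tau=\tau_0+1}^n\tilde\lambda_\tau\|\tilde w_\tau-\tilde w_{\tau-1}\|\\&\qquad\le\sum_{\tau=\tau_0}^n\langle h_\tau,\tilde w_\tau-\tilde u_\tau\rangle+\lambda_IP_I-\langle v_{\tau_0},\tilde w_{\tau_0}-\tilde u_{\tau_0}\rangle .\end{aligned}$$

The boundary term contributes at most $\lambda_ID$, and it vanishes when $a=1$.

Split the sum on the right by the parity of $\tau$. Each nonempty part is the regret of one copy on an interval of its own rounds, against a subsequence of $u$. When $a=1$, that interval is a prefix. By (7), Lemma B.1 and Definition 2.1, each part is at most $\Phi(u,18V_I+3\tilde\lambda_{\tau_0}^2)$.

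Finally, $\tilde\lambda_{\tau_0}\le\lambda_I$, and $\tilde\lambda_{\tau_0}=0$ when $a=1$. Adding the contributions proves (1) and (2). ∎

### B.2 Proof of Theorem 4.2

The epochs and the distributions $\tilde w_\tau$ are determined by the fixed losses and coefficients. Run Algorithm 2 with the discrete metric on the sequence $(\tilde w_\tau,\tilde g_\tau,\tilde\lambda_\tau)$, and hold each sampled action for its whole epoch. Use $T$ as the bound on the number of epochs, and take $L=2G+3\lambda$. This choice of $L$ is valid because $H_\tau\le G+\lambda$.

Fix $I$, and let $\mathcal E$ be the set of epochs contained in it. Compare the realized cost on $I$ with the fractional cost measured by $\mathsf d$. Their difference is $\sum_{\tau\in\mathcal E}\xi_\tau$, apart from two kinds of terms:

- at most two partial epochs, each contributing at most $2(G+\lambda)$;
- at most two boundary moves, each contributing at most $\lambda$.

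We have $|\xi_\tau|\le2H_\tau+\tilde\lambda_\tau$ and $\tilde\lambda_{\tau+1}\le H_\tau$. Lemma B.1 therefore gives

$$\sum_{\tau\in\mathcal E}\bigl(\xi_\tau^2+\tilde\lambda_{\tau+1}|\xi_\tau|\bigr)\le\tfrac32\sum_{\tau\in\mathcal E}(2H_\tau+\tilde\lambda_\tau)^2\le27V_I+\tfrac92\lambda^2 .$$

Theorem 3.2 now bounds the difference as claimed, for all $I$ at once, since $\Lambda\le C\log(T/\delta)$. As $\mathsf d$ is at most the $\ell_1$ distance, (1) bounds the fractional regret for every $u$. ∎

### B.3 Proof of Theorem 4.3

Note that $(B-1)G\le\lambda<BG$.

**Part 1.** Use epochs of fixed length $B$. Run Algorithm 1 with losses $F_\tau=\sum_{t\in E_\tau}f_t$ and movement costs $\lambda_{s_\tau}\|\cdot\|$, and give the copies the rescaled losses $\hat F_\tau/B$. These belong to $\mathcal F$ and have Lipschitz constant at most $G+2\lambda/B\le3G$.

Fix $I$. At most $2(B-1)$ of its rounds lie outside the epochs contained in $I$, and they contribute at most $2\lambda D$. At most two moves in $I$ do not join two contained epochs, and they contribute at most $2\lambda D$.

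On each contained epoch, replace the comparator by $\tilde u_\tau=u_{s_\tau}$. In total this costs at most $(B-1)GP_I\le\lambda P_I$. Then apply Lemma 3.1 to these epochs. The movement of $\tilde u$ adds at most $\lambda P_I$, and the two boundary terms add at most $2\lambda D$.

What remains is $B$ times the sum of the regrets of the two copies. Each is taken over at most $\lfloor|I|/B\rfloor$ consecutive rounds, against a sequence of path length at most $P_I$. This gives the stated bound.

**Part 2.** Simulate the given algorithm with coefficient $\lambda$ on every move. On round $\tau$ of the ordinary game, play its next decision $x_\tau=w_{(\tau-1)B+1}$. After seeing $f_\tau$, present that loss to the simulated algorithm for $B$ rounds.

Let $M_\tau$ be the distance it travels within this block. Each of the other $B-1$ decisions in the block is within $M_\tau$ of $x_\tau$, so

$$Bf_\tau(x_\tau)\le\sum_{t\in E_\tau}f_\tau(w_t)+(B-1)GM_\tau\le\sum_{t\in E_\tau}f_\tau(w_t)+\lambda M_\tau .$$

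Repeating each comparator $B$ times leaves the path length unchanged. Hence $B$ times the regret on any $n$ consecutive rounds is at most $\Psi(Bn,P)$. ∎

## C Proofs for Section 5 (Applications)

### C.1 Proof of Theorem 5.2

We use the following standard result (Cutkosky and Orabona, 2018; Jacobsen and Cutkosky, 2022). For all $\epsilon,L>0$, there is a base algorithm on $[0,\infty)$ that satisfies, on prefixes at scale $L$ and against each constant comparator $x\ge0$, the bound

$$C\Bigl(\epsilon L+x\sqrt{V\log(2+xT/\epsilon)}+xL\log(2+xT/\epsilon)\Bigr).\tag{8}$$

As in Jacobsen et al. (2026), each expert receives a nonnegative weight, and the weights of the active experts are normalized. We charge the learner's movement to the weights twice. The spare charge will absorb the contribution of movement to the variance.

**The algorithm.** Let $M_t=\lambda_t\|p_t-p_{t-1}\|_1$, with $M_1=0$. For $t\in S_i$, define

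$$k_{t,i}=\lambda_t(1-\alpha_{t-1,i})+\lambda_{t+1}(1-\alpha_{t+1,i}),\qquad g_{t,i}=-r_{t,i}-2M_t+4k_{t,i}.$$

Then $\sum_{t\in S_i}k_{t,i}=A_i$ and $|g_{t,i}|\le2G+12\lambda$. The number $g_{t,i}$ is known at the start of round $t+1$.

For each $i$, run Algorithm 3 on the rounds of $S_i$, with gradients $g_{t,i}$ and coefficients $4\lambda_t$. Use the base algorithm (8) with $\epsilon=\pi_i$ and $L=2G+24\lambda$. Let $z_{t,i}$ be the decisions of this instance, and let $Z_i$ be its total movement cost.

Put $y_{t,i}=z_{t,i}$ for $t\in S_i$ and $y_{t,i}=0$ otherwise, and let $Y_t=\|y_t\|_1$. Play $p_t=y_t/Y_t$. If $Y_t=0$, play the uniform distribution on the active experts. In both cases $y_t=Y_tp_t$.

**The weights have nonnegative total cost.** The triangle inequality gives

$$Y_t\|p_t-p_{t-1}\|_1\le\|y_t-y_{t-1}\|_1+|Y_t-Y_{t-1}|\le2\|y_t-y_{t-1}\|_1 .$$

Distinguishing the rounds on which an expert stays active, wakes up, or falls asleep, we obtain

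$$2\sum_tY_tM_t\le4\sum_{t\ge2}\lambda_t\|y_t-y_{t-1}\|_1\le\sum_i\Bigl(Z_i+4\sum_{t\in S_i}k_{t,i}z_{t,i}\Bigr).$$

Since $\sum_iy_{t,i}r_{t,i}=0$ on every round, it follows that

$$\sum_i\Bigl(Z_i+\sum_{t\in S_i}g_{t,i}z_{t,i}\Bigr)\ge0.\tag{9}$$

**Applying the reduction.** Let $\bar M_i=\sum_{t\in S_i}M_t$, so that

$$-\sum_{t\in S_i}g_{t,i}=R_i+\bar M_i-4A_i .$$

Apply (2) to instance $i$ with the constant comparator $u_i$, sum over $i$, and use (9). This gives

$$\sum_iu_i(R_i+\bar M_i-4A_i)\le CL+C\sum_iu_i\Bigl(\sqrt{V_i'\Lambda_i}+L\Lambda_i\Bigr),\tag{10}$$

where $V_i'=\sum_{t\in S_i}(g_{t,i}^2+4\lambda_t|g_{t,i}|)$.

Put $\beta_{t,i}=2M_t+4k_{t,i}\le12\lambda$. Then $|g_{t,i}|\le|r_{t,i}|+\beta_{t,i}$, so

$$V_i'\le4V_i+28\lambda\sum_{t\in S_i}\beta_{t,i}\le4V_i+112\lambda(\bar M_i+A_i).$$

By the AM–GM inequality, with $C$ the constant in (10),

$$C\sqrt{112\lambda(\bar M_i+A_i)\Lambda_i}\le\bar M_i+A_i+28C^2\lambda\Lambda_i .$$

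Substituting into (10) cancels $\bar M_i$ and leaves $5A_i$. The term $CL$ is absorbed because $\sum_iu_i\Lambda_i\ge\log2$. ∎

### C.2 Proof of Corollary 5.3

Let $\hat g_t$ be the sum of the $k_t$ gradients that arrive on round $t$, and note that $k_t\le m_t+1$. Run Algorithm 3 with the gradients $\hat g_t$ and the coefficients $\lambda_t=Gm_t$. These are bounded by $G(\sigma+1)$ and $G\sigma$, respectively.

For each round $s$, telescoping up to its arrival time gives

$$\langle g_s,w_s-u_s\rangle\le\langle g_s,w_{s+d_s}-u_{s+d_s}\rangle+G\sum_{t=s+1}^{s+d_s}\bigl(\|w_t-w_{t-1}\|+\|u_t-u_{t-1}\|\bigr).$$

Summing over $s$ shows that the delayed regret is at most the movement-cost regret for $(\hat g_t,\lambda_t)$, plus $G\sigma P_{[1,T]}$.

It remains to bound $V_{[1,T]}$ for this sequence. The sum $\sum_tk_tm_t$ counts the pairs $(s,s')$ with $s'<s+d_s\le s'+d_{s'}$. For fixed $s$, at most $d_s$ such pairs have $s'\ge s$. For fixed $s'$, at most $d_{s'}$ such pairs have $s>s'$. Thus $\sum_tk_tm_t\le2d_{\mathrm{tot}}$, and

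$$V_{[1,T]}\le G^2\sum_tk_t(2m_t+1)\le G^2(T+4d_{\mathrm{tot}}).$$

Inequality (2) now gives the claim. ∎
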